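# Denoising Quasi-uniform Meshes under Normal-direction Noise at Rate $1/n$ via $\ell_1$ Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yang, Liu, Deng and Chen studied meshes whose $n$ vertices are displaced along the normals of a $C^2$ surface by i.i.d. noise. For Laplacian regularization they stated a mean squared error of $O(n^{-2/3})$. This is the minimax rate of the corresponding regression problem, but it is not the limit for the mesh problem.

We give a two-phase estimator with mean squared error $O(1/n)$. We assume a quasi-uniform mesh whose connectivity does not depend on the noise, and normal-direction noise from a fixed law with mean zero and finite, nonzero variance. The surface may have finitely many creases and corners at unknown locations, provided the estimator is given an upper bound on their density. The first phase reads the normal lines of the surface from the noise itself. The second integrates them by a convex $\ell_1$ program. The rate $1/n$ is minimax optimal. In the same setting, regularization with the graph Laplacian has error at least of order $n^{-4/5}$, with probability tending to one, however its parameter is chosen.

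**Keywords:** Mesh denoising, minimax rate, sharp feature, normal integration

## 1 Introduction

A basic question about a noisy mesh is how accurately its vertices can be recovered. Wang et al. [2012] studied the model
$$p_i=s_i+\varepsilon_i\mathbf n_i,\qquad i=1,\dots,n,\tag{1}$$
where $s_i$ lies on a surface, $\mathbf n_i$ is the unit normal there, and the $\varepsilon_i$ are i.i.d. with mean zero and finite variance. Their discrete Laplacian regularization smoothing (DLRS) estimator is $\hat S_\lambda=(I+\lambda L^TL)^{-1}P$, where $L$ is a discrete Laplacian and $P$ has rows $p_i$.

They state two theorems for equidistributed samples of a $C^2$ surface. The first bounds the mean squared error by $O(n^{-2/3})$. (Our copy displays the exponent $-2$ in the main text. We use the exponent of their supplementary Theorem 1.8, from which that theorem is deduced.) The second says that generalized cross validation (GCV) asymptotically matches the best $\lambda$. Neither theorem covers sharp features.

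There is good reason to expect that $n^{-2/3}$ cannot be improved, since it is optimal for estimating a $C^2$ function of two variables [Stone 1982]. In regression, however, the direction of the noise is fixed and carries no information. In (1) that direction is a derivative of the unknown surface. Two adjacent vertices with different noise values reveal it to within one edge length. We show that this information is enough to reach the parametric rate, for the same model and the same loss, with a new estimator.

**Contributions.** All results concern noise-independent connectivity and normal-direction noise that does not vanish as $n$ grows.

- **Parametric rate.** On quasi-uniform meshes the mean squared error is $O(1/n)$, with no logarithmic factor and only two moments of the noise (Theorem 1). For an oriented $C^2$ surface the estimator has no tuning parameter.
- **Sharp features at the same rate.** Theorem 1 also covers piecewise $C^2$ surfaces. The estimator needs only an upper bound on the density of feature edges.
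- **Optimality.** The minimax risk is of order $1/n$ for each admissible noise law (Theorem 2).
- **Separation from DLRS.** Our loss divided by the loss of graph-Laplacian DLRS with the best $\lambda$ is $O_P(n^{-1/5})$ (Theorem 3). For GCV, the earlier guarantee is that this ratio tends to one.

## 2 Related Work

### 2.1 Convergence rates for surface denoising

The analysis of DLRS follows the theory of smoothing splines, for which rates are given by Utreras [1988] and optimality of GCV by Li [1986]. García Trillos et al. [2022] proved rates for powers of the graph Laplacian. Green et al. [2021] showed that Laplacian eigenmaps attain minimax Sobolev rates under conditions on the density and the boundary. On planar grids, graph trend filtering attains $n^{-2/3}$ up to logarithms over a class containing creased functions [Sadhanala et al. 2017]. All of these treat scalar regression, where Stone's bound applies.

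Manifold estimation starts from a point cloud without connectivity. For samples uniform in a tube, Aizenbud and Sober [2021] obtain the regression exponent, which gives squared error $n^{-2/3}$ for $C^2$ surfaces. Puchkin and Spokoiny [2019] treat nearly perpendicular noise whose size decreases with $n$.

The closest rate is that of Genovese et al. [2012], who bound the Hausdorff error for surfaces by $O((\log n/n)^{1/2})$. They need a smooth surface and noise uniform on a normal segment whose half-length is below the reach, and they stress that the noise assumption is critical. Our loss is weaker than theirs and we use the mesh. In return, the noise law may be unknown, unbounded, smooth or discrete, and the surface may have creases. We know of no earlier bound better than $n^{-2/3}$ for (1) with a general noise law, or even with Gaussian noise.

### 2.2 Reconstruction from normals

Estimating normals first and positions second is common in mesh denoising [Zheng et al. 2011]. Nehab et al. [2005] combine measured normals, which fix the fine scales, with measured positions, which fix the coarse scales. Reddy et al. [2009] integrate gradient fields in $\ell_1$ to resist outliers. Our second phase uses both ideas.

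Pairing a total variation penalty with a weak multiscale data term, and analyzing the pair by an interpolation inequality, follows del Álamo et al. [2021]. The voting rule in our first phase is a form of sample consensus [Fischler and Bolles 1981]. What is new here is the use of the noise as a measurement of the normals, and the resulting risk bound.

## 3 Overview

Put $h=n^{-1/2}$, which is the order of an edge length.

**Phase I: Line recovery.** On an edge $ij$ that avoids the features, $p_i-p_j=(\varepsilon_i-\varepsilon_j)\mathbf n_i+O(h)$ when the noise values are of order one. If they are also well separated, the line through $p_i$ and $p_j$ is within $O(h)$ of the normal line at $s_i$. An edge across a crease can give a wrong line. We therefore accept a line only if more edges agree with it than could be feature edges.

**Phase II: Integration.** It remains to place each vertex on its line. A true edge has a component $O(h^2)$ along the estimated normal, except for $O(\sqrt n)$ edges near features, where the component is $O(h)$. These components sum to $O(1)$. In two dimensions the Sobolev inequality turns this $\ell_1$ bound on differences into an $\ell_2$ bound on positions, up to a common offset. Coarse averages of the data determine the offset.

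## 4 Mesh Denoising at the Parametric Rate

### 4.1 Denoising by $\ell_1$ Integration

**Problem formulation.** Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with graph distance $d$ and closed balls $B(i,r)$. An edge lies in a set if both endpoints do. The graph, the points $s_i\in\mathbb R^3$ and the unit vectors $\mathbf n_i$ are deterministic. We observe $G$ and
$$p_i=s_i+\varepsilon_i\mathbf n_i+\zeta_i .\tag{2}$$
Model (1) is the case $\zeta_i=0$. Write $S,P,Z$ for the $n\times3$ matrices with rows $s_i$, $p_i$, $\varepsilon_i\mathbf n_i$, and $\|\cdot\|$ for the Frobenius norm. The loss is
$$r_n(\hat S)=\tfrac1n\|\hat S-S\|^2 .$$

**Assumptions.** Fix $K\ge1$ and $b\ge0$.

**(A.1)** We have $|s_i|\le K$, and $|s_i-s_j|\le Kh$ on edges. Also $|B(i,r)|\le Kr^2$ for $r\ge1$, and $|B(i,r)|\ge r^2/K$ for $1\le r\le\sqrt n$.

**(A.2)** For all $i$, all $r\ge1$ and all $f:V\to\mathbb R$,
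$$\min_{a\in\mathbb R}\Big(\sum_{j\in B(i,r)}|f_j-a|^2\Big)^{1/2}\le K\sum_{jk\text{ in }B(i,Kr)}|f_j-f_k| .$$

**(A.3)** There is a set $X\subset E$ of *feature edges*, with at most $br$ of them in each ball of radius $r\ge1$. Every edge $ij\notin X$ satisfies, in either order of its endpoints,
$$|\mathbf n_i-\mathbf n_j|\le Kh,\qquad |\mathbf n_i\cdot(s_i-s_j)|\le Kh^2 .$$

**(A.4)** The $\varepsilon_i$ are independent, with $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i^2\le K$. For both signs, $\mathbb P(1/K\le\pm\varepsilon_i\le K)\ge1/K$. The $\zeta_i$ are arbitrary, possibly depending on the noise, subject to $|\zeta_i|\le Kh$.

I.i.d. noise from any fixed law with mean zero and finite, nonzero variance satisfies (A.4) for some $K$.

Conditions (A.1)–(A.3) describe the following geometric situation. A *piecewise $C^2$ surface* is a compact connected set $\mathcal S\subset\mathbb R^3$ with two properties:

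- It is locally bi-Lipschitz to a disc or a half-disc.
- Outside a finite union $\Gamma$ of points and compact regular $C^1$ arcs, it is $C^2$, with a continuous unit normal and bounded principal curvatures.

At points of $\Gamma$, the vector $\mathbf n_i$ may be any unit vector. Let $d_{\mathcal S}$ be the intrinsic distance. For $\kappa\ge1$, a mesh on $\mathcal S$ is *$\kappa$-quasi-uniform* if every point of $\mathcal S$ is within intrinsic distance $\kappa h$ of a vertex and
$$\kappa^{-1}h\,d(i,j)\le d_{\mathcal S}(s_i,s_j)\le\kappa h\,d(i,j)\qquad\text{for all }i,j .$$
Proposition S1.1 shows that such meshes satisfy (A.1)–(A.3).

**Choosing the lines.** Let $\pi_\ell$ denote orthogonal projection onto a line $\ell\subset\mathbb R^3$. We compare lines by
$$\delta(\ell,\ell')=\sin\angle(\ell,\ell')+|\pi_\ell(0)-\pi_{\ell'}(0)| .$$
For an edge $e=jk$ with $p_j\ne p_k$, let $\ell_e$ be the line through $p_j$ and $p_k$, and put
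$$q_e=\frac{(1+|p_j|)(1+|p_k|)}{|p_j-p_k|}\ge1 .$$
Edges with $p_j=p_k$ are ignored in this phase.

Let $\rho\ge1$ be an integer and $e$ an edge in $B(j,\rho)$. This ball *certifies* $\ell_e$ if more than $b\rho$ of its edges $f$ satisfy
$$q_f\le\rho,\qquad\delta(\ell_e,\ell_f)\le h\rho^2 .\tag{3}$$
For a vertex $i$, minimize $d(i,j)+\rho$ over all certifying balls with $d(i,j)+\rho<\sqrt n$. Call the minimum $R_i$, and let $\ell_i$ be a line certified by a minimizing ball. If there is no such ball, set $R_i=\sqrt n$ and let $\ell_i$ be the first coordinate axis. Ties are broken in a fixed order throughout.

**Smoothness term.** Let $\nu_i$ be a unit direction of $\ell_i$ and let $\alpha_{ij}=\sin\angle(\ell_i,\ell_j)$. For $x\in\mathbb R^{n\times3}$ define the seminorm
$$\Phi(x)=\sum_{ij\in E,\ i<j}\varphi_{ij}(x),\qquad \varphi_{ij}(x)=|\nu_i\cdot(x_i-x_j)|+\alpha_{ij}|x_i-x_j| .$$
The second term keeps the two sides of a crease together. The signs of the $\nu_i$ do not matter.

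**Data term.** For $k\ge0$ put $\tau_k=2^{-k}\sqrt n$. Choose a maximal set of centers in $V$ with mutual distances greater than $\tau_k$, and assign each vertex to a nearest center. Let $\Pi_k$ replace a function by its average on each resulting cell. When $\tau_k<1$, the cells are single vertices and $\Pi_k=I$. Define the norm
$$\|x\|_*=\sum_{k\ge0}4^{-k}\|\Pi_kx\|\le\tfrac43\|x\| .$$

Our estimator is the solution of least Frobenius norm of
$$\min\big\{\Phi(x)+\|P-x\|_*\ :\ x_i\in\ell_i\text{ for all }i\big\}.\tag{4}$$
This is a second-order cone program with one position parameter per vertex.

**Pseudocode.**

> **Algorithm 1** Denoising by $\ell_1$ integration.
>
> **Input:** the graph $G$, the points $P$, and the bound $b$
>
> **Output:** the denoised vertices $\hat S$
>
> 1. Compute $\ell_e$ and $q_e$ for the edges.
> 2. Choose the lines $\ell_i$ by the test (3).
> 3. Build the averaging operators $\Pi_k$ from $G$.
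> 4. Solve (4).

### 4.2 Asymptotic Properties

The proofs are in the supplementary material below.

**Theorem 1.** *Under (A.1)–(A.4), the output of Algorithm 1 satisfies*
$$\mathbb E\,r_n(\hat S)\le\frac Cn\qquad\text{for all }n\ge2,$$
*where $C$ depends only on $K$ and $b$.*

*In particular, this holds in model (1) for $\kappa$-quasi-uniform meshes of a fixed piecewise $C^2$ surface, with i.i.d. noise from a fixed law of mean zero and finite, nonzero variance. One may take $b=0$ if $\Gamma=\emptyset$, and any sufficiently large fixed $b$ otherwise.*

**Theorem 2.** *Consider model (1).*

*(a) Let $K$ exceed an absolute constant, and fix any noise laws satisfying (A.4). Let $n\ge4$ be a perfect square and $G$ the square grid. Every estimator has $\mathbb E\,r_n\ge c(K)/n$, with $c(K)>0$, for some sample satisfying (A.1)–(A.3) with $X=\emptyset$. The sample lies on a $C^2$ surface whose curvatures are bounded by an absolute constant.*

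*(b) Let $\mathcal S$ be a closed $C^2$ surface with a $\kappa$-quasi-uniform mesh, and let the noise be i.i.d. $N(0,\sigma^2)$. Let $\mathcal S'$ be the parallel surface at distance $\sigma h$, carrying the correspondingly displaced mesh. For large $n$, every estimator satisfies*
$$\mathbb E\,\frac1n\sum_i\operatorname{dist}(\hat s_i,\text{true surface})^2\ge\frac{\sigma^2}{8n}$$
*for at least one of $\mathcal S$ and $\mathcal S'$.*

Part (b) shows that the lower bound persists when errors along the surface are ignored.

**Theorem 3.** *Consider model (1) along a sequence of meshes with $n\to\infty$ satisfying (A.1), (A.2) and $\sum_i|s_i-\bar s|^2\ge n/K$, where $\bar s$ is the centroid. Let the noise be i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Let $L$ be the graph Laplacian, that is, the degree matrix minus the adjacency matrix. Then, for some $c>0$,*
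$$\mathbb P\Big(\inf_{\lambda\ge0}r_n(\hat S_\lambda)\ge c\,n^{-4/5}\Big)\to1 .$$
*If (A.3) also holds, then*
$$\frac{r_n(\hat S)}{\inf_{\lambda\ge0}r_n(\hat S_\lambda)}=O_P(n^{-1/5}).$$

The condition on the centroid holds for quasi-uniform meshes of any fixed surface, with $K$ large enough. The infimum covers GCV and every other rule for choosing $\lambda$.

**Limitations.** Theorem 1 depends on the direction of the noise. It tolerates tangential errors of the order of an edge length, but it does not cover isotropic noise of fixed size. Its constant is not uniform as the noise level tends to zero. It also needs the connectivity of the clean sample, so it does not cover a neighbor graph built from the noisy points. We report no experiments.

## 5 Conclusion and Future Work

For quasi-uniform meshes with normal-direction noise of fixed, nonzero size, the minimax mean squared error is of order $1/n$. Finitely many creases and corners do not change this order.

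**Future work.** It remains to find the joint dependence on $n$ and a vanishing noise level, to determine the rate under larger tangential noise, and to remove the need for the bound $b$.

---

# Supplementary Material

## S1 Proof of Theorem 1

We first check the assumptions for meshes on surfaces. The passage from a surface to a net is standard; compare Coulhon and Saloff-Coste [1995].

**Proposition S1.1.** *A $\kappa$-quasi-uniform mesh of a piecewise $C^2$ surface satisfies (A.1)–(A.3), with $K$ and $b$ depending only on the surface and $\kappa$. If $\Gamma=\emptyset$, one may take $b=0$.*

*Proof.* Constants here depend on the surface and $\kappa$. By compactness and the bi-Lipschitz charts, intrinsic and Euclidean distances are comparable. An intrinsic ball $D(x,t)$ has area at most $Ct^2$, and at least $ct^2$ if $t\le\kappa$. The vertices are $h/\kappa$-separated and $\kappa h$-dense, so comparing areas gives (A.1).

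For Lipschitz $F$ and $t>0$ we have
$$\min_a\|F-a\|_{L^2(D(x,t))}\le C\int_{D(x,Ct)}|\nabla F| .\tag{5}$$
For small $t$, this is the planar Sobolev–Poincaré inequality in a chart. For the remaining $t$, it follows by chaining finitely many overlapping charts and taking $C$ so large that $D(x,Ct)=\mathcal S$.

Take a partition of unity $\psi_j$ supported in $D(s_j,2\kappa h)$, with Lipschitz constants $O(1/h)$. Take cutoffs $\chi_j$ with Lipschitz constants $O(1/h)$, equal to one on $D(s_j,h/(8\kappa))$ and supported in $D(s_j,h/(4\kappa))$. Put
$$F=\sum_jf_j\Big(\chi_j+\big(1-\textstyle\sum_k\chi_k\big)\psi_j\Big).$$
Then $F=f_j$ on a region of area at least $ch^2$ around $s_j$. On $D(s_j,\kappa h)$, the gradient $|\nabla F|$ is at most $C/h$ times the sum of the absolute edge differences of $f$ in $B(j,C)$. Apply (5) with $x=s_i$ and $t=(\kappa+1)hr$, and cancel a factor $h$. This gives (A.2).

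Let $X$ consist of the edges with an endpoint within intrinsic distance $2\kappa h$ of $\Gamma$. The part of $\Gamma$ in a ball of radius $Chr$ is covered by $O(r)$ balls of radius $h$. Hence $B(i,r)$ contains $O(r)$ edges of $X$.

If $ij\notin X$, a shortest path $\gamma$ from $s_i$ to $s_j$ avoids $\Gamma$ and has length at most $\kappa h$. The normal changes by $O(h)$ along it. Therefore
$$|\mathbf n_i\cdot(s_j-s_i)|=\Big|\int(\mathbf n_i-\mathbf n(\gamma))\cdot\gamma'\Big|\le Ch^2 .\qquad\square$$

For the rest of Section S1 assume (A.1)–(A.4). Positive constants $c,C$ depend only on $K$ and $b$. Constants $c_m,C_m$ may also depend on a moment order $m\ge1$.

By (A.1), degrees are at most $K$. At most $K$ balls of radius $\sqrt n$ can be pairwise disjoint, so $G$ has diameter at most $3K\sqrt n$. It follows from (A.3) that
$$|X|\le C\sqrt n .\tag{6}$$
Let $d(i,X)$ be the distance from $i$ to the nearest endpoint of a feature edge, with value $\infty$ if $X=\emptyset$.

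### S1.1 Accuracy of the lines

For lines with unit directions $\nu,\nu'$,
$$\pi_\ell(y)-\pi_{\ell'}(y)=(\nu\nu^T-\nu'\nu'^T)y+\pi_\ell(0)-\pi_{\ell'}(0),$$
and the matrix has operator norm $\sin\angle(\ell,\ell')$. So $\delta$ is a metric. Moreover, if $y\in\ell'$ and $|y|\le K$, then
$$\operatorname{dist}(y,\ell)\le K\delta(\ell,\ell'),\qquad \delta(\ell,\ell')\le\operatorname{dist}(y,\ell)+(K+1)\sin\angle(\ell,\ell').\tag{7}$$
Let $N_i=s_i+\mathbb R\mathbf n_i$ be the true normal line. By (7),
$$\delta(N_i,N_j)\le Ch\qquad\text{for every edge }ij\notin X .\tag{8}$$

**Lemma S1.2.** *If $e=jk\notin X$ and $p_j\ne p_k$, then $\delta(\ell_e,N_j)\le Chq_e$.*

*Proof.* We have $|\varepsilon_j|\le|p_j|+2K$, and likewise for $k$. The component of $p_j-p_k$ orthogonal to $\mathbf n_j$ has length at most $Kh|\varepsilon_k|+3Kh$. Thus
$$\sin\angle(\ell_e,N_j)\le\frac{Ch(1+|p_k|)}{|p_j-p_k|}\le Chq_e .$$
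Since $p_j\in\ell_e$,
$$\operatorname{dist}(s_j,\ell_e)\le|\zeta_j|+|\varepsilon_j|\sin\angle(\ell_e,N_j)\le Chq_e .$$
Now use (7). $\square$

**Lemma S1.3.** *For every realization of the noise and every $i$,*
$$\operatorname{dist}(s_i,\ell_i)\le ChR_i^2,\qquad \sin\angle(\ell_i,N_i)\le ChR_i^2+\mathbf 1\{d(i,X)\le R_i\}.$$

*Proof.* Both bounds are immediate if $R_i=\sqrt n$. Otherwise $\ell_i$ is certified by a ball $B(j,\rho)\subset B(i,R_i)$. This ball contains at most $b\rho$ feature edges, so some edge satisfying (3) is not in $X$. If $k$ is an endpoint of that edge, Lemma S1.2 gives
$$\delta(\ell_i,N_k)\le h\rho^2+Ch\rho\le ChR_i^2 .$$
The first bound follows from (7) and $|s_i-s_k|\le KhR_i$. If $d(i,X)>R_i$, a shortest path from $i$ to $k$ has no feature edge. Then (8) gives $\delta(N_i,N_k)\le ChR_i$, which proves the second bound. $\square$

The radii $R_i$ depend on the noise. To handle this dependence with only two moments, we bound them in terms of coarse labels.

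Using independent auxiliary randomness, construct labels $\xi_i\in\{+,-,0\}$ with these properties:

- The pairs $(\varepsilon_i,\xi_i)$ are independent.
- $\mathbb P(\xi_i=+)=\mathbb P(\xi_i=-)=1/(3K)$.
- If $\xi_i=\pm$, then $1/K\le\pm\varepsilon_i\le K$.

This is done by thinning the two events in (A.4). The labels are used only in the proof.

**Lemma S1.4.** *There are functions $\bar R_i\ge R_i$ of the labels such that $\mathbb P(\bar R_i\ge t)\le Ce^{-ct}$ for all $t\ge0$. The variables*
$$\theta_i=h\bar R_i^2+\mathbf 1\{d(i,X)\le\bar R_i\}$$
*satisfy $\sum_i\|\theta_i\|_{L^m}\le C_m\sqrt n$ for every $m\ge1$.*

*Proof.* Call an edge *split* if its labels are $+$ and $-$. Call a ball *clean* if it contains no endpoint of a feature edge. A ball $B(j,\rho)$ is *good* if it is clean and contains more than $b\rho$ split edges. Let $\rho_0$ be a large constant.

We claim that a good ball with $\rho_0\le\rho<\sqrt n$ certifies a line. Here $h<1/\rho_0$, so a split edge $f=kl$ in the ball satisfies
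$$|p_k-p_l|\ge2/K-(K^2+3K)h\ge1/K,\qquad |p_k|,|p_l|\le3K .$$
Hence $q_f\le K(1+3K)^2\le\rho$. By Lemma S1.2 and (8), the lines of all split edges in the ball are within $Ch\rho$ of $N_j$. They are therefore within $h\rho^2$ of each other, if $\rho_0$ is large enough. This proves the claim.

Define $\bar R_i$ as the minimum of $\sqrt n$ and all numbers $d(i,j)+\rho$, where $\rho\ge\rho_0$ is an integer and $B(j,\rho)$ is good. By the claim, $R_i\le\bar R_i$.

Let $t_0\le t\le\sqrt n$, with $t_0$ a large constant, and put
$$\rho=\Big\lfloor\sqrt{t/(6(b+1)K^2)}\Big\rfloor\in[\rho_0,t].$$
Every feature edge with an endpoint within distance $\rho$ of $B(i,t)$ lies in $B(i,3t)$. So the number of $j\in B(i,t)$ for which $B(j,\rho)$ is not clean is at most
$$6bt\cdot K\rho^2<t^2/K\le|B(i,t)| .$$
Fix a clean ball $B(j,\rho)$ with $j\in B(i,t)$. This choice is deterministic.

The ball is connected, has at least $\rho^2/K$ vertices, and has degrees at most $K$. It therefore contains at least $c\rho^2$ pairwise disjoint edges. These are split independently, each with probability $2/(9K^2)$. For $t_0$ large, Hoeffding's inequality shows that the ball is good except with probability $e^{-c\rho^2}$. Thus $\mathbb P(\bar R_i>2t)\le Ce^{-ct}$. Other values of $t$ are covered by enlarging $C$ and by $\bar R_i\le\sqrt n$.

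It follows that $\|\theta_i\|_{L^m}\le C_m(h+e^{-c_md(i,X)})$. By (A.1), $\sum_ie^{-c_md(i,j)}\le C_m$ for each $j$. Summing over the endpoints $j$ of feature edges and using (6) completes the proof. $\square$

### S1.2 Stability of the integration

The level-$k$ cell $Q$ with center $z$ satisfies $B(z,\tau_k/2)\subset Q\subset B(z,\tau_k)$. If $\tau_k\ge1$, then (A.1) gives
$$\frac{\tau_k^2}{4K}\le|Q|\le K\tau_k^2,\qquad \frac{4^k}K\le\#\{\text{cells}\}\le4K\cdot4^k .\tag{9}$$
The upper bound on the number of cells also holds when $\tau_k<1$.

**Lemma S1.5.** *Let the lines $\ell_i$ be arbitrary, and put $T=1+h\sum_{ij\in E}\alpha_{ij}$. Every $y$ with rows $y_i=a_i\nu_i$ satisfies*
$$\|y\|\le CT^3\big(\Phi(y)+\|y\|_*\big).$$

*Proof.* Fix an edge $ij$ with $i<j$. Changing the signs of both $\nu_j$ and $a_j$ leaves $y$ unchanged, so for this edge we may assume $\gamma=\nu_i\cdot\nu_j\ge0$. Then
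$$1-\gamma\le\alpha_{ij}^2,\qquad|\nu_i-\nu_j|\le\sqrt2\,\alpha_{ij},\qquad|y_i-y_j|\ge\alpha_{ij}|a_j| .$$
The last inequality comes from the component of $y_i-y_j$ orthogonal to $\nu_i$. Since $\nu_i\cdot(y_i-y_j)=a_i-\gamma a_j$,
$$|a_i-a_j|\le|a_i-\gamma a_j|+\alpha_{ij}^2|a_j|\le\varphi_{ij}(y).\tag{10}$$
In particular $\big||a_i|-|a_j|\big|\le\varphi_{ij}(y)$, regardless of signs. Let $A$ be the mean of the $|a_i|$. Applying (A.2) on the whole graph gives
$$\Big(\sum_i(|a_i|-A)^2\Big)^{1/2}\le K\Phi(y).\tag{11}$$

It remains to bound $A$. Let $v_i=g(a_i)\nu_i$, where $g(a)=\max(-A,\min(a,A))$. The function $g$ is odd, so $v$ does not depend on the signs. It is also 1-Lipschitz, so (10) and (11) give
$$|v_i-v_j|\le\varphi_{ij}(y)+\sqrt2A\alpha_{ij},\qquad\|y-v\|\le K\Phi(y),\qquad\Big(\sum_i(|v_i|-A)^2\Big)^{1/2}\le K\Phi(y).\tag{12}$$

Fix $k$ with $\tau_k\ge1$. By (9) and (A.1), each vertex lies in at most $C$ of the balls $B(z,K\tau_k)$, where $z$ runs over the level-$k$ centers. Averaging over the centers, we find a cell $Q$ with center $z$ such that
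$$\sum_{ij\text{ in }B(z,K\tau_k)}\alpha_{ij}\le C4^{-k}T\sqrt n\le C2^{-k}T\sqrt{|Q|}.$$
Write $\|\cdot\|_Q$ for the norm restricted to $Q$. Apply (A.2) on $B(z,\tau_k)$ to each coordinate of $v$. By (12),
$$\|v-\Pi_kv\|_Q\le C\Phi(y)+C_12^{-k}TA\sqrt{|Q|},$$
where $C_1\ge1$ is a constant independent of $k$. Also $\|\Pi_kv\|\le4^k\|y\|_*+K\Phi(y)$. Using (12) once more,
$$A\sqrt{|Q|}\le\|v\|_Q+K\Phi(y)\le4^k\|y\|_*+C\Phi(y)+C_12^{-k}TA\sqrt{|Q|}.\tag{13}$$

Now let $k$ be the least integer with $2^k\ge2C_1T$. If $\tau_k<1$, then $\Pi_k=I$, and $\|y\|\le4^k\|y\|_*\le CT^2\|y\|_*$. Otherwise, absorb the last term of (13) into the left side and use $\sqrt n\le C2^k\sqrt{|Q|}$. This gives
$$A\sqrt n\le C8^k\big(\|y\|_*+\Phi(y)\big).$$
Since $2^k\le4C_1T$, the lemma follows from (11). $\square$

**Lemma S1.6.** *If $\Lambda\ge0$ is a function of the labels, then $\big\|\Lambda\|Z\|_*\big\|_{L^2}\le C\|\Lambda\|_{L^4}$.*

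*Proof.* Each label value has probability at least $1/(3K)$, so $\mathbb E[\varepsilon_i^2\mid\xi_i]\le3K^2$. Put $\varepsilon_i'=\mathbb E[\varepsilon_i\mid\xi_i]$ and $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. For a cell $Q$, write
$$Z_Q=|Q|^{-1/2}\sum_{i\in Q}\varepsilon_i\mathbf n_i=Z_Q'+Z_Q''$$
accordingly.

The $\varepsilon_i'$ are independent, centered and bounded by $\sqrt3K$. Hence $\mathbb E|Z_Q'|^4\le C$, and the Cauchy–Schwarz inequality gives $\mathbb E[\Lambda^2|Z_Q'|^2]\le C\|\Lambda\|_{L^4}^2$.

Given all the labels, the $\varepsilon_i''$ are independent and centered, with variances at most $3K^2$. Hence $\mathbb E[\Lambda^2|Z_Q''|^2]\le3K^2\,\mathbb E\Lambda^2$.

Since $\|\Pi_kZ\|^2=\sum_Q|Z_Q|^2$ has at most $C4^k$ terms, we obtain $\big\|\Lambda\|\Pi_kZ\|\big\|_{L^2}\le C2^k\|\Lambda\|_{L^4}$. Multiply by $4^{-k}$ and sum over $k$. $\square$

### S1.3 Completion of the proof

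Let $S'$ have rows $s_i'=\pi_{\ell_i}(s_i)$. It is feasible for (4). Define three functions of the labels:
$$U=h\Big(\sum_i\bar R_i^4\Big)^{1/2},\qquad \bar T=1+h\sum_i\theta_i,\qquad W=h\sum_{ij\in E}(\bar R_i^2+\bar R_j^2)(\theta_i+\theta_j).$$
By Lemma S1.4, the bounded degrees, and the inequalities of Hölder and Minkowski, each has $L^m$ norm at most $C_m$ for every $m$.

Lemma S1.3 gives
$$|s_i-s_i'|\le Ch\bar R_i^2,\qquad\sin\angle(\ell_i,N_i)\le C\theta_i .$$
In particular $\|S-S'\|\le CU$. We always have $\theta_i\ge h$, and $\theta_i\ge1$ at endpoints of feature edges. Therefore every edge satisfies
$$\alpha_{ij}\le C(\theta_i+\theta_j),\qquad|\nu_i\cdot(s_i-s_j)|\le Ch\theta_i .\tag{14}$$
For $ij\in X$, these follow from $\alpha_{ij}\le1$ and $|s_i-s_j|\le Kh$. For $ij\notin X$, they follow from (A.3) and $\min_\pm|\nu_i\pm\mathbf n_i|\le C\theta_i$. By (14), $T\le C\bar T$.

Since $s_i-s_i'\perp\nu_i$ and $s_j-s_j'\perp\nu_j$,
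$$|\nu_i\cdot(s_i'-s_j')|\le|\nu_i\cdot(s_i-s_j)|+\alpha_{ij}|s_j-s_j'| .$$
Also $|s_i'-s_j'|\le Ch(\bar R_i^2+\bar R_j^2)$. Summing over the edges and using (14) gives
$$\Phi(S')\le CW .$$
By (2) and $\sum_i|\zeta_i|^2\le K^2$,
$$\|P-S'\|_*\le\|Z\|_*+C(1+U).$$

The rows of $y=\hat S-S'$ are multiples of the $\nu_i$. By the triangle inequality and the minimality of $\hat S$,
$$\Phi(y)+\|y\|_*\le2\big(\Phi(S')+\|P-S'\|_*\big).$$
Lemma S1.5 now yields
$$\|\hat S-S\|\le C\bar T^3\big(1+U+W+\|Z\|_*\big).$$
The right side has $L^2$ norm at most $C$, by the moment bounds above and Lemma S1.6 with $\Lambda=\bar T^3$. Hence $\mathbb E\|\hat S-S\|^2\le C$, which is the first assertion. The second follows from Proposition S1.1. $\square$

## S2 Proof of Theorem 2

**Part (a).** Divide the unit square into $n$ squares of side $h$, with centers $o_i$. Put $\eta=1/(16K)$. Draw $u_i$ uniformly from $[-1/8,1/8]$ and $w_i$ uniformly from $\{-\eta,\eta\}$, independently of each other and of the noise. Let $z_i=o_i+hu_i\mathbf e_1$.

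Fix a smooth function $\chi$ that equals one near the origin and is supported in the disc of radius $1/4$. Take as surface the graph over the unit square of
$$F(z)=\sum_ihw_i\,\big((z-z_i)\cdot\mathbf e_1\big)\,\chi\big((z-z_i)/h\big).$$
The summands have disjoint supports, and the second derivatives of $F$ are bounded by an absolute constant. The sample points and their normals are
$$s_i=(z_i,0),\qquad\mathbf n_i=\beta(-hw_i\mathbf e_1,1),\qquad\beta=(1+h^2\eta^2)^{-1/2}\in[\tfrac12,1].$$
The conditions on $G$ in (A.1) and (A.2) hold with an absolute constant, by Proposition S1.1 for the flat square. The remaining conditions in (A.1) and (A.3), with $X=\emptyset$, follow from these formulas.

The observation is
$$p_i=(o_i+ht_i\mathbf e_1,\ \beta\varepsilon_i),\qquad t_i=u_i-\beta\varepsilon_iw_i .$$
So the data are equivalent to the pairs $(t_i,\varepsilon_i)$. By independence, the conditional law of $u_i$ given the data depends only on the $i$-th pair.

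Consider the event that $1/K\le|\varepsilon_i|\le K$ and $|t_i|\le1/16$. If $|\varepsilon_i|\le K$, then given $(\varepsilon_i,w_i)$ the variable $t_i$ is uniform on an interval of length $1/4$ containing $[-1/16,1/16]$. The event therefore has probability at least $1/K$. On it, the two values $u_i=t_i\pm\beta\eta\varepsilon_i$ are conditionally equally likely, so the conditional variance of $u_i$ is at least $\eta^2/(4K^2)$.

The Bayes risk of any estimator is thus at least $h^2\eta^2/(4K^3)$. The maximal risk is at least the Bayes risk. $\square$

**Part (b).** Put $t=\sigma h$. The signed distance to a closed $C^2$ surface is $C^2$ in a neighborhood of the surface [Gilbarg and Trudinger 2001, Lemma 14.16]. So for large $n$, the parallel surface $\mathcal S'$ is $C^2$, lies at distance $t$ from $\mathcal S$, and has normal $\mathbf n_i$ at $s_i+t\mathbf n_i$.

Under the two surfaces the data are $s_i+\varepsilon_i\mathbf n_i$ and $s_i+(t+\varepsilon_i)\mathbf n_i$. The Kullback–Leibler divergence between these laws is $nt^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

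Every point $x$ satisfies $\operatorname{dist}(x,\mathcal S)^2+\operatorname{dist}(x,\mathcal S')^2\ge t^2/2$. Integrating against the minimum of the two laws shows that the two risks sum to at least $t^2/4$. One of them is therefore at least $t^2/8=\sigma^2/(8n)$. $\square$

## S3 Proof of Theorem 3

Constants here depend on $K$ and $\sigma$. Let $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of $L$, and put $M=\lceil n^{1/5}/K\rceil$.

**Lemma S3.1.** *For large $n$, we have $\mu_1\ge c/n$ and $\mu_{M-1}\le Cn^{-4/5}$.*

*Proof.* By (A.2) and the Cauchy–Schwarz inequality, $\|f-\bar f\|^2\le K^2|E|\,f^TLf$, where $\bar f$ is the mean of $f$. This gives the first bound.

For the second, choose $k$ with $n^{1/5}\le4^k<4n^{1/5}$. By (9), there are at least $M$ centers $z$ at level $k$. The functions $(\tau_k/4-d(\cdot,z))_+$ have disjoint supports with no edges between them. By (A.1), each has squared norm at least $c\tau_k^4$ and energy at most $C\tau_k^2$. The min–max principle gives $\mu_{M-1}\le C\tau_k^{-2}\le Cn^{-4/5}$. $\square$

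The error of DLRS is
$$\hat S_\lambda-S=(I+\lambda L^2)^{-1}(Z-\lambda L^2S).\tag{15}$$
We will use that $\mathbb E\langle Y,Z\rangle^2\le\sigma^2$ for every deterministic $Y$ with $\|Y\|\le1$.

**The range $\lambda\le n^{8/5}$.** Let $H$ be the orthogonal projection onto the first $M$ eigenvectors. Let $Y$ be $HL^2S$ normalized to unit norm, or zero if that matrix vanishes. On the range of $H$ we have $\lambda L^2\le C$, by Lemma S3.1. So (15) gives, simultaneously for all these $\lambda$,
$$\|\hat S_\lambda-S\|\ge c\,\|HZ-\lambda HL^2S\|\ge c\big(\|HZ\|-|\langle Y,Z\rangle|\big).$$
Now
$$\|HZ\|^2=\sum_{i,j}H_{ij}(\mathbf n_i\cdot\mathbf n_j)\varepsilon_i\varepsilon_j .$$
The off-diagonal part has mean zero and variance at most $2\sigma^4\sum_{i,j}H_{ij}^2=2\sigma^4M$.

The diagonal part, divided by $M$, is an average of the i.i.d. integrable variables $\varepsilon_i^2$. Its weights $H_{ii}/M$ sum to one and are at most $1/M$. By truncation and Chebyshev's inequality, it tends to $\sigma^2$ in probability.

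Hence $\|HZ\|^2/M\to\sigma^2$ in probability. With probability tending to one, $\|\hat S_\lambda-S\|\ge cn^{1/10}$ throughout this range.

**The range $\lambda>n^{8/5}$.** By (A.1), $\langle S,LS\rangle=\sum_{ij\in E}|s_i-s_j|^2\le C$. The component of $S$ on the nonzero eigenvalues has squared norm at least $n/K$. So for a large constant $C_2$, its component $S^\circ$ on the eigenvalues in $(0,C_2/n]$ satisfies $\|S^\circ\|^2\ge n/(2K)$.

Put $Y=S^\circ/\|S^\circ\|$ and $u=\lambda/n^2>n^{-2/5}$. Then
$$\|(I+\lambda L^2)Y\|\le1+C_2^2u,\qquad\lambda\langle Y,L^2S\rangle\ge\lambda\mu_1^2\|S^\circ\|\ge cu\sqrt n .$$
Taking the inner product of (15) with $(I+\lambda L^2)Y$ gives
$$\|\hat S_\lambda-S\|\ge\frac{cu\sqrt n-|\langle Y,Z\rangle|}{1+C_2^2u}.$$
The variable $\langle Y,Z\rangle$ does not depend on $\lambda$ and is $O_P(1)$, while $u\sqrt n>n^{1/10}$. With probability tending to one, the right side is therefore at least $cn^{1/10}$ throughout this range.

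Squaring and dividing by $n$ proves the first assertion. The noise satisfies (A.4) after enlarging $K$, so the second follows from Theorem 1 and Markov's inequality. $\square$
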